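# A Half-Life Law for Event-Triggered Control of Discrete-Time Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far apart the control updates of a discrete-time delay system can be kept when they are triggered by a decaying threshold on the measurement error. The plant is smooth near the origin, with a hyperbolic unstable linearization. The feedback is any continuous law that is locally exponentially stabilizing when applied at every step. Suppose that all small solutions have inter-event times at least $N$ and are bounded by a common multiple of $q^k$. For any time-dependent threshold that decreases to zero, we prove that $N$ is at most the half-life of $q^k$ plus a constant of the plant. For exponential thresholds, $q^N\ge 1/2$ up to an error exponentially small in $N$. If the feedback is memoryless and differentiable, the same holds when a linear state-dependent term obeying the usual small-gain condition is added to the threshold. The constant $1/2$ is attained by a history-dependent feedback for fully actuated linear plants with one unstable root, which is positive, and weak delayed terms. For scalar delay-free plants with a root greater than one, we find the exact trade-off for every $N\ge2$.

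## 1. Introduction

An event-triggered controller holds its input until the measurement error exceeds a threshold. The threshold is commonly proportional to the state (Tabuada, 2007; Eqtami et al., 2010) or a decaying function of time (Seyboth et al., 2013). In discrete time, such a controller saves updates only if its inter-event times exceed one step.

Zhang, Braverman and Gharesifard (2022), cited below as [ZBG], combine the two thresholds for nonlinear delay systems. In their linear case, an update occurs when
$$\|e(k)\|>s\|x(k)\|+a(1-b)^k .$$
They give sufficient conditions for convergence at the rate $(1-b)^k$ with *strongly nontrivial* event times, meaning that all inter-event times are at least two. They also observe that raising $b$ speeds up convergence and triggers more events. This leaves open how much a better analysis or a better feedback could gain.

The results we know of do not answer this question. In continuous time, the analogous rule is free of Zeno behavior for every $b>0$ (Zhang, Gharesifard and Braverman, 2022, 2024). Nozari et al. (2020) balance a guaranteed rate against a guaranteed inter-event time within one family of designs. Borgers and Heemels (2014) study when a positive minimum inter-event time exists, and Gleizer and Mazo (2022) analyze the traffic of a given loop. The closest converse result is due to Khojasteh et al. (2020), who bound the triggering rate from below for an exponential threshold on an estimation error. Their bound comes from quantization and channel delay. The limit proved here holds with exact samples and no channel.

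*Statement of Contributions.* Let $T_{1/2}(q)=\ln2/\ln(1/q)$ be the half-life of $q^k$. We consider smooth plants with a hyperbolic unstable linearization, and continuous feedbacks that are locally exponentially stabilizing when applied at every step.

- For $s=0$, no such feedback and no decreasing threshold can guarantee the rate $q^k$ together with inter-event times above $T_{1/2}(q)$ plus a plant constant (Theorem 1).
- For memoryless differentiable feedback, inter-event times of at least $N$ force an input-to-state gain exponential in $N$. Hence the small-gain choice of $s$ made in [ZBG] does not improve the bound (Theorem 2 and Corollary 1).
- The bound is attained for a class of linear delay plants with one unstable root, by a feedback that uses the delayed states (Theorem 3). For scalar delay-free plants with a root greater than one, the exact optimum is attained by a linear gain (Theorem 4).

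Section 2 describes solutions under a held input. Section 3 proves the limits, and Section 4 shows that they are sharp. Section 5 gives two examples, and Section 6 lists open questions.

## 2. Preliminaries

The Euclidean norm is written $\|\cdot\|$. Let $\mathcal C_\tau$ be the space of maps $\phi:\{-\tau,\dots,0\}\to\mathbb R^n$, with norm $\|\phi\|=\max_j\|\phi(j)\|$. Its dimension is $d=n(\tau+1)$. Put $E\phi=\phi(0)$. We consider
$$x(k+1)=f(x_k,u(k)),\qquad x_0=\varphi,\tag{1}$$
where $x_k(j)=x(k+j)$ and $u(k)\in\mathbb R^m$. Equivalently, $x_{k+1}=\mathcal F(x_k,u(k))$, where $\mathcal F$ shifts the history and appends the value of $f$. Let $\mathcal A$ and $\mathcal B$ be the partial derivatives of $\mathcal F$ at the origin.

**Assumption 1.** The map $f$ is continuous, is $C^1$ near the origin, and satisfies $f(0,0)=0$. The operator $\mathcal A$ has no eigenvalue on the unit circle, and its spectral radius $\rho$ exceeds one.

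Let $\Pi_-$ and $\Pi_+$ be the stable and unstable spectral projections of $\mathcal A$. Negative powers of $\mathcal A$ act on the range of $\Pi_+$. Fix $\theta<1$ larger than the moduli of the stable eigenvalues and of the reciprocals of the unstable ones. Then
$$\|\mathcal A^t\Pi_-\|+\|\mathcal A^{-t}\Pi_+\|\le C\theta^t,\qquad t\ge0 .$$
Throughout, the positive constants $C$ and $c$, and those implied by $O(\cdot)$, depend only on $f$ and $\theta$. They never depend on the feedback or the trigger. Define the uniformly bounded operators
$$P_j=E(\Pi_-+\mathcal A^{-j}\Pi_+),\qquad j\ge0 .$$

The following lemma is an exponential dichotomy estimate of the standard kind. Its main point is (iii): the error $j$ steps before the end of a long hold is nearly a fixed linear function of the total displacement.

**Lemma 1.** *Let Assumption 1 hold. For every small $\eta>0$ there is a ball $U_\eta$ about the origin with the following property. Let $h\ge\tau+2$, and let $x$ solve (1) with a constant input $u$ and with $(x_t,u)\in U_\eta$ for $0\le t<h$. Put*
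$$D=x_1-x_0,\qquad \Delta=x_h-x_0,\qquad S=\|x_0\|+\max_{0\le t<h}\|x(t)-x(0)\|.$$
*Then, for $0\le j,t\le h$:*

(i) $\|x(h)-x(0)\|\le C\max_{h-\tau-2\le l<h}\|x(l)-x(0)\|$;

(ii) $D=(I-\mathcal A)\Pi_-\Delta+O((\theta^h+\eta)S)$;

(iii) $x(h-j)-x(0)=P_j\Delta+O((\theta^{h-j}+\eta)S)$;

(iv) $\|x(t)-x(0)\|\le C\|D\|+C(\theta^{h-t}+\eta)S$.

*Proof.* Choose $U_\eta$ so that $\|\partial_\phi\mathcal F-\mathcal A\|\le\eta$ on it. The increments $D_t=x_{t+1}-x_t$ satisfy
$$D_{t+1}=\mathcal AD_t+R_t,\qquad \|R_t\|\le\eta\|D_t\|,\qquad 0\le t\le h-2 .$$
The entries of $D_{h-2}$ are differences of states at times $h-\tau-2,\dots,h-1$, and $\|D_{h-1}\|\le C\|D_{h-2}\|$. This proves (i) and gives $\|D_{h-1}\|\le CS$. Also $\|D_0\|\le2S$.

Solving the stable part forward and the unstable part backward gives
$$D_t=\mathcal A^t\Pi_-D_0+\mathcal A^{t-h+1}\Pi_+D_{h-1}+\tilde R_t,\qquad \sum_{t<h}\|\tilde R_t\|\le C\eta\sum_{t<h}\|D_t\| .$$
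For small $\eta$, it follows that $\sum_{t<h}\|D_t\|\le CS$. Summing the increments, we obtain
$$x_t-x_0=(I-\mathcal A^t)w+(\mathcal A^{t-h}-\mathcal A^{-h})\xi+O(\eta S),\tag{2}$$
where $w=(I-\mathcal A)^{-1}\Pi_-D_0$ and $\xi=\mathcal A(\mathcal A-I)^{-1}\Pi_+D_{h-1}$. Both vectors are $O(S)$.

At $t=h$, formula (2) gives $\Delta=w+\xi+O((\theta^h+\eta)S)$. Comparing this with (2) at $t=1$ and at $t=h-j$ gives (ii) and (iii). Finally, (iv) follows from (2) and $\|w\|\le C\|D\|$. ∎

## 3. Limits of the Event-Triggered Control Algorithm

Let $s\ge0$, and let $\{\delta_k\}$ be a positive nonincreasing sequence tending to zero. We close the loop by setting $u(k)=p(x_{k_i})$ for $k\in[k_i,k_{i+1})$, where $k_0=0$ and
$$k_{i+1}=\min\{k>k_i:\ \|x(k_i)-x(k)\|>s\|x(k)\|+\delta_k\}.\tag{3}$$
The feedback may use the whole history. It is *memoryless* if $p(\phi)$ depends only on $\phi(0)$.

**Assumption 2.** The map $p$ is continuous with $p(0)=0$. The origin is locally exponentially stable for $\mathcal G(\phi):=\mathcal F(\phi,p(\phi))$.

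**Definition 1.** Let $0<q<1$. The design $(p,s,\{\delta_k\})$ is *$(N,q)$-admissible* if there are $r,M>0$ such that every solution with $\|\varphi\|\le r$ satisfies
$$k_{i+1}-k_i\ge N\ \text{ for all } i,\qquad \|x(k)\|\le Mq^k\ \text{ for all } k .$$

An admissible loop is asymptotically stable. Indeed, as in [ZBG], the bound $Mq^k$ handles late times. On a fixed finite horizon, small initial functions trigger no event and stay small.

**Remark 1.** [ZBG] use a memoryless feedback and a functional $V$ with
$$V(x_k)\ge\alpha_1(\|x(k)\|),\qquad V(x_{k+1})\le(1-\mu)V(x_k)+\chi(\|e(k)\|),$$
where $e(k)=x(k_i)-x(k)$. They trigger when $\chi(\|e\|)>\sigma\alpha_1(\|x\|)+\chi(a(1-b)^k)$, with $\sigma<\mu$. If $\sigma=0$, this is rule (3) with $s=0$. If $\chi(r)=Lr$ and $\alpha_1(r)=r/L_1$, it is rule (3) with $s=\sigma/(LL_1)$.

Their linear theory and both of their examples have this linear form. There $V(\phi)$ is also at most a multiple of $\|\phi\|$, so Assumption 2 holds. Their Theorem 2 gives sufficient conditions for $(2,1-b)$-admissibility.

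We first construct solutions that grow unnoticed and meet the threshold at a late time. Here and in the rest of this section, $o(\cdot)$ refers to $\bar k\to\infty$ with the design fixed.

**Lemma 2.** *Under Assumption 1, there is an integer $J\ge1$, depending only on $f$ and $\theta$, with the following property. Let Assumption 2 hold and let $s\le1/\rho$. For every large $\bar k$ there are an initial function with $\|\varphi\|=o(\delta_{\bar k})$ and a time $t^*$ such that*
$$t^*\le\bar k<k_1\le t^*+J,\qquad \|x(t^*)-x(0)\|=\min\{\delta_{t^*},2\delta_{\bar k}\}.$$
*Moreover, $\|x(t)\|\le C\delta_{\bar k}$ for $t<k_1$.*

*Proof.* By Assumption 2, there are $\Gamma$ and $\nu$ such that every small $\phi$ satisfies $\|\mathcal G^j(\phi)\|\le\Gamma\|\phi\|$ for all $j$, and $\|\Pi_+\mathcal G^\nu(\phi)\|\le\|\phi\|/2$.

Fix a small $\varepsilon>0$. Take $\phi$ in the range of $\Pi_+$ with norm $\varepsilon\delta_{\bar k}/\Gamma$. One of the points $\varphi'=\mathcal G^j(\phi)$ with $j<\nu$ then satisfies
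$$\|\varphi'\|\le\varepsilon\delta_{\bar k},\qquad \|\Pi_+(\mathcal G(\varphi')-\varphi')\|\ge\frac{\varepsilon\delta_{\bar k}}{2\nu\Gamma}.\tag{4}$$
For $\omega\in[0,1]$, start from $\omega\varphi'$, hold the input $p(\omega\varphi')$, and put
$$\Phi(\omega)=\max_{0\le t\le\bar k}\frac{\|x(t)-x(0)\|}{\min\{\delta_t,2\delta_{\bar k}\}} .$$
This function is continuous, and $\Phi(0)=0$.

If $\Phi(1)\le1$, then Lemma 1 applies with $h=\bar k$, $S\le3\delta_{\bar k}$ and $\eta=o(1)$. Part (ii) gives $\Pi_+D=o(\delta_{\bar k})$, which contradicts (4). Hence $\Phi(\omega)=1$ for some $\omega$. Take $\varphi=\omega\varphi'$, and let $t^*$ attain the maximum.

No event occurs up to time $\bar k$. For $\bar k<t<k_1$, rule (3) gives
$$(1-s)\|x(t)-x(0)\|\le s\|\varphi\|+\delta_{\bar k}.$$
Thus $\|x(t)\|\le C\delta_{\bar k}$ for all $t<k_1$. For every integer $h$ with $\bar k<h\le k_1$, Lemma 1(iv) at $t=t^*$ now gives
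$$1\le C(\Gamma+1)\varepsilon+C\theta^{h-t^*}+o(1).$$
For small $\varepsilon$ and large $\bar k$, this bounds $h-t^*$ by a plant constant $J$. So $k_1$ is finite and at most $t^*+J$. Letting $\varepsilon$ tend to zero slowly with $\bar k$ completes the proof. ∎

For an $(N,q)$-admissible design with $N\ge\tau+2$, we use the following notation along these solutions. Put $X_i=x_{k_i}$ and $\hat x_i=x(k_i)$, and let
$$\bar e_i=\sup_{k_i\le k<k_{i+1}}\|x(k)-\hat x_i\|,\qquad S_i=\|X_i\|+\bar e_i .$$
The state is $O(\delta_{\bar k})$ up to time $\bar k$ and at most $Mq^{\bar k}$ afterwards. So Lemma 1 applies on every inter-event interval with $\eta=o(1)$. Rule (3) also gives
$$(1-s)\bar e_i\le s\|\hat x_i\|+\delta_{k_i}.\tag{5}$$

If there is a last event, with index $i^*$, then letting $k\to\infty$ in (3) shows that $\hat x_{i^*}=0$. In that case we set $k_i=\infty$, $X_i=0$ and $\bar e_i=0$ for $i>i^*$, and $x(\infty)=0$. Parts (i)–(iii) of Lemma 1 then hold on the last interval by letting $h\to\infty$, and trivially after it.

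We can now state the main result.

**Theorem 1 (half-life law).** *Let Assumptions 1 and 2 hold. Every $(N,q)$-admissible design satisfies*
$$q^{N-J}\ge\tfrac12-C(s+\theta^N).\tag{6}$$
*If $\delta_k=a(1-b)^k$, then $q\ge1-b$ whenever $s\le1/\rho$, and for every $s$*
$$q^{N}\ge\tfrac12-C(s+\theta^N).\tag{7}$$

*Proof.* For $s\le1/\rho$, Lemma 2 gives $\delta_{\bar k}\le Mq^{\bar k-J}+o(\delta_{\bar k})$. Hence $\delta_k/q^k$ is bounded. For an exponential threshold, this means $q\ge1-b$.

In proving (6) and (7), we may assume that $q^N\le1/2$. By enlarging $C$, we may also assume that $N\ge\max\{3J,\tau+2\}$ and that $s$ is below a small plant constant. Since $\delta_k/q^k$ is bounded, we can let $\bar k\to\infty$ along times that nearly attain the suprema of its tails. At these times,
$$\delta_k\le(1+o(1))\,\delta_{\bar k}\,q^{k-\bar k}\qquad\text{for all }k\ge\bar k.\tag{8}$$

We first bound the states. By (8), $\delta_{k_i}\le C2^{-i}\delta_{\bar k}$ for $i\ge1$. Lemma 1(i) and (5) give
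$$\|\hat x_i\|\le\|\hat x_{i+1}\|+Cs\|\hat x_i\|+C2^{-i}\delta_{\bar k},\qquad i\ge1 .$$
When $Cs\le1/4$, this becomes $\|\hat x_i\|\le\frac43\|\hat x_{i+1}\|+C2^{-i}\delta_{\bar k}$. We iterate this inequality. The remainder vanishes because $\|\hat x_i\|\le M2^{-i}$, and we obtain $\|\hat x_i\|\le C2^{-i}\delta_{\bar k}$. For $i\ge1$, the other entries of $X_i$ are states of the preceding interval. So (5) and Lemma 2 yield
$$S_i\le C2^{-i}\delta_{\bar k},\qquad i\ge0.\tag{9}$$

Put $j=k_1-t^*$, so that $1\le j\le J$. Apply Lemma 1(iii) with this same $j$ on every interval, and add. The displacements telescope to $-\varphi$, so (9) gives
$$\sum_{i\ge0}\big(x(k_{i+1}-j)-\hat x_i\big)=-P_j\varphi+O\big((\theta^N+\eta)\delta_{\bar k}\big).\tag{10}$$

The term $i=0$ has norm $\min\{\delta_{t^*},2\delta_{\bar k}\}$. For $i\ge1$, the time $k_{i+1}-j$ lies strictly between two events, and it is at least $t^*+iN\ge\bar k$. By (3), (8) and (9), the $i$th term has norm at most
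$$(1+o(1))\,\delta_{\bar k}\,q^{t^*-\bar k}q^{iN}+Cs2^{-i}\delta_{\bar k}.$$
Since $\sum_{i\ge1}q^{iN}\le2q^N$, equation (10) implies
$$\min\{\delta_{t^*}/\delta_{\bar k},\,2\}\le2q^{t^*-\bar k}q^N+C(s+\theta^N)+o(1).\tag{11}$$
The left side is at least one, and $q^{t^*-\bar k}\le q^{-J}$. This proves (6).

Now let the threshold be exponential, so that $\delta_{t^*}/\delta_{\bar k}\ge q^{t^*-\bar k}$. If $q^{-J}\le2$, dividing (11) by $q^{t^*-\bar k}\ge1$ gives (7). If $q^{-J}>2$, then $q^{N-J}<1/4$. In that case (6) forces $C(s+\theta^N)>1/4$, and (7) holds with $C$ doubled. ∎

The proof has a simple reading. The first excursion has the size of the threshold, and the later intervals must undo it, so $1\le q^N+q^{2N}+\cdots$. In discrete time, the error may far exceed the threshold at the event itself. Identity (10) avoids this overshoot by reading every error at the same lag before its event.

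**Remark 2.** Let $s=0$, $\delta_k=a(1-b)^k$ and $N\ge\tau+2$. Then asymptotic stability, together with inter-event times at least $N$ for all small solutions, already implies $(N,1-b)$-admissibility.

Indeed, Lemma 1(i) gives $\|\hat x_{i+1}-\hat x_i\|\le C(1-b)^{-\tau-2}\delta_{k_{i+1}}$. Summing and using $x(k)\to0$ bounds $\|\hat x_i\|$ by a fixed multiple of $\delta_{k_{i+1}}$, while $\hat x_i=0$ at a last event. Rule (3) then bounds $\|x(k)\|$ by a fixed multiple of $\delta_k$. Thus (7) limits the parameter itself: $b\le(\ln2+o(1))/N$ as $N\to\infty$.

We next show that the state-dependent term of [ZBG] does not improve this bound. Let $p$ be memoryless and differentiable at the origin, with derivative $K$. By Assumption 2, the operator $F=\mathcal A+\mathcal BKE$ is Schur stable. Let $\gamma$ be the $\ell^\infty$-induced gain from $e$ to $EX$ in the linearized loop
$$X(k+1)=FX(k)+\mathcal BKe(k),\qquad X(0)=0.\tag{12}$$

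With linear $\chi$ and $\alpha_1$, the inequalities of Remark 1 give $\|x(k)\|\le(LL_1/\mu)\sup\|e\|$ for solutions starting at rest. Linearizing on finite horizons gives $\gamma\le LL_1/\mu$. Hence the condition $\sigma<\mu$ of [ZBG] implies $s\gamma<1$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $p$ be memoryless and differentiable at the origin. Every $(N,q)$-admissible design with $s\gamma\le1$ satisfies*
$$\gamma\ge c\,\theta^{-N/d}.$$

*Proof.* We first recall the classical fact that an unstable pole bounds the complementary sensitivity from below. Let $\mathcal Av=\lambda v$ with $|\lambda|=\rho$. Then $Ev\ne0$, because $v(j)=\lambda^jEv$. The sequence $X(k)=\operatorname{Re}(\lambda^kv)$ solves the recursion in (12) with $e=-EX$, and it tends to zero as $k\to-\infty$. Choose the phase of $v$ to maximize $\|EX(1)\|$. Then $\|e(k)\|\le\|EX(1)\|/\rho$ for $k\le0$, so $\gamma\ge\rho$.

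In particular $s\le1/\rho$, and we may assume that $N\ge\tau+2$. Take the solution from Lemma 2 and put $Z_i=X_i/\delta_{\bar k}$. Then $Z_0=o(1)$. Lemma 1(iii) on the first interval gives $\|Z_1\|\ge c$. Lemma 1(i) and (5) give, by induction, $S_i\le C\delta_{\bar k}$ for $i\le d+1$.

Since $\mathcal G(X_i)-X_i=(F-I)X_i+o(\delta_{\bar k})$, Lemma 1(ii) yields, for large $\bar k$,
$$(F-I)Z_i=(I-\mathcal A)\Pi_-(Z_{i+1}-Z_i)+O(\theta^N),\qquad 0\le i\le d .$$
Constant inputs in (12) show that $\|(I-F)^{-1}\mathcal BK\|\le\gamma$. The identity
$$(I-F)^{-1}(I-\mathcal A)=I+(I-F)^{-1}\mathcal BKE$$
therefore gives $\|(F-I)^{-1}\|\le C\gamma$. With $H=(F-I)^{-1}(I-\mathcal A)\Pi_-$, we have $\|H\|\le C\gamma$ and
$$Z_i=H(Z_{i+1}-Z_i)+O(\gamma\theta^N),\qquad 0\le i\le d.\tag{13}$$

For $0\le j\le d$, let $V_j$ be the $j$th forward difference of $\{Z_i\}$ at $i=1$. Put $V_j=0$ for $j<0$. Then $\|V_0\|\ge c$ and $\|V_j\|\le C$. Equation (13) at $i=0$, and its differences at $i=1$, give
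$$HV_j=V_{j-1}+O(\gamma\theta^N),\qquad 0\le j\le d .$$

The $d+1$ vectors $V_0,\dots,V_d$ lie in a space of dimension $d$. So $\sum_jc_jV_j=0$ for some coefficients with $\max_j|c_j|=1$. Applying $H^l$ gives
$$\sum_{j=l}^dc_jV_{j-l}=O(\gamma^d\theta^N),\qquad 0\le l\le d .$$
Taking $l=d,d-1,\dots,0$ in turn shows that every $c_l$ is $O(\gamma^d\theta^N)$. Hence $1\le C\gamma^d\theta^N$. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let the design be $(N,q)$-admissible. Suppose that either $s=0$, or $p$ is memoryless and differentiable at the origin with $s\gamma\le1$. Then*
$$N\le T_{1/2}(q)+C .$$
*If the threshold is exponential, then $q^N\ge\frac12-C\theta^{N/d}$.*

*Proof.* In both cases $s\le C\theta^{N/d}$, by Theorem 2 in the second. The last claim follows from (7). For large $N$, taking logarithms in (6) gives $T_{1/2}(q)\ge N-J-CN\theta^{N/d}$. Bounded $N$ is absorbed in $C$. ∎

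Theorem 2 also limits the Lyapunov method. The nontriviality result of [ZBG] requires $b<\mu$. Under the hypotheses of Theorem 2, with linear $\chi$ and $\alpha_1$, this requirement forces
$$b<LL_1/\gamma\le CLL_1\theta^{N/d}.$$
For bounded $LL_1$, any extension that keeps $b<\mu$ is therefore confined to rates exponentially small in $N$. The next section reaches $b\approx(\ln2)/N$.

## 4. The Linear Case

Consider the plant
$$x(k+1)=\sum_{j=0}^\tau A_jx(k-j)+Bu(k),\qquad \operatorname{rank}B=n.\tag{14}$$
Suppose that $\mathcal A$ has a simple eigenvalue $\lambda>1$ and that all its other eigenvalues lie inside the unit circle. Let $v$ be an eigenvector for $\lambda$, scaled so that $v_0=Ev$ is a unit vector. Write $\Pi_+X=\psi(X)v$.

Let $\bar v$ be the constant history with value $v_0$. Suppose that $\psi(\bar v)\ne0$, and put
$$\bar X=\bar v/\psi(\bar v),\qquad g=\bar X-v=\Pi_-\bar X .$$
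Since $B$ has rank $n$, there is an input $\bar u$ for which $\bar X$ is an equilibrium. We require that
$$\kappa:=\sup_{t\ge0}\|E(I-\mathcal A^t)g\|\le\frac1{100\lambda}.\tag{15}$$
If $A_1=\dots=A_\tau=0$, then $\psi(\bar v)=1$ and $\kappa=0$. By continuity, these conditions persist for all sufficiently small delayed coefficients.

**Theorem 3.** *Let plant (14) satisfy the conditions above, including (15). For all sufficiently large $N$, there is a piecewise linear feedback $p:\mathcal C_\tau\to\mathbb R^m$ that satisfies Assumption 2 and has the following property. Let $s=0$ and $\delta_k=aq^k$, with*
$$\tfrac12+\theta^{N/3}\le q^N<1 .$$
*Then the loop is globally asymptotically stable and $(N,q)$-admissible. The radius $r$ in Definition 1 can be made arbitrarily large by increasing $a$.*

*Proof.* Write $Eg=\beta v_0$. Then $|\beta|\le\kappa$, so $\alpha:=\beta+1/\lambda$ is positive. For a history $X$, put $\psi=\psi(X)$ and
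$$W=X-\psi\bar X,\qquad z=v_0^TEW,\qquad \ell=z+\alpha\psi .$$
The vector $W$ lies in the stable subspace. Let $\tilde z$ be $z$ clipped to the interval $[-|\ell|/4,|\ell|/4]$, and define
$$y=\ell/2-\tilde z,\qquad p(X)=(\psi+\lambda^{1-N}y)\,\bar u .$$
Thus $y$ has the sign of $\ell$, and $|\ell|/4\le|y|\le3|\ell|/4$. If $|z|\le|\ell|/4$, then $y+z=\ell/2$.

Hold this input for $t$ steps, and put $Y_t=\lambda^{t+1-N}y$. The history becomes $(\psi+Y_0)\bar X+\mathcal A^t(W-Y_0\bar X)$. Therefore
$$\begin{aligned}
\psi(t)&=\psi-Y_t+Y_0,\\
W(t)&=\mathcal A^tW+Y_tg-Y_0\mathcal A^tg,\\
e(t)&=Y_tv_0+E(I-\mathcal A^t)W+O(|Y_0|),\\
\ell(t)&=\ell-z-Y_{t-1}+O(\theta^t\|W\|+|Y_0|).
\end{aligned}\tag{16}$$
Below, $N$ is large and $\zeta=\theta^{N/2}$. Recall that $1/\lambda<\theta$.

*Step 1: long holds.* Suppose that $h>N/2$ and that no event occurs at steps $1,\dots,h-1$. Let $\bar\delta$ be the threshold at step $h-1$, and fix $j$ with $\lambda^{-j}\le1/4$. Subtracting the values of $v_0^Te(t)$ at $t=h-1$ and $t=h-1-j$ gives
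$$\tfrac34|Y_{h-1}|\le(1+q^{-j})\bar\delta+O(\theta^h\|W\|+|Y_0|).$$
Since $q\ge2^{-1/N}$ and $Y_0=\lambda^{1-h}Y_{h-1}$, it follows that
$$|Y_{h-1}|\le2.8\,\bar\delta+O(\theta^h\|W\|).\tag{17}$$

*Step 2: spacing.* Call a history *regular* if $|\ell|\le1+\zeta$ and $\|W-\varrho g\|\le\zeta$ for some $|\varrho|\le3\lambda$. A regular history is $O(1)$, and (15) gives $|z|\le0.04$.

Suppose that $x_{k_i}/\delta_{k_i-1}$ is regular, where $\delta_{-1}=a/q$. By homogeneity we may take $\delta_{k_i-1}=1$. The threshold $t$ steps after the event is then $q^{t+1}$.

For $t\le N/2$, (15) and (16) give $\|e(t)\|\le0.03+O(\zeta)$. For $N/2<t<N$, they give $e(t)=(Y_t+z)v_0+O(\zeta)$. Here $Y_t$ lies between $0$ and $y$, so
$$|Y_t+z|\le\max\{|z|,|y+z|\}\le\max\{4|z|,|\ell|/2\}.$$
In both ranges, $\|e(t)\|\le\frac12+O(\zeta)\le q^N\le q^{t+1}$. Hence no event occurs before step $N$.

*Step 3: regularity persists.* Let $h\ge N$, and suppose that no event occurs before step $h$. Then $\bar\delta=q^h$ and $\theta^h\le2\zeta^2q^h$. Put $\Xi=Y_{h-1}+z$. By (16), (17) and the bound $\|e(h-1)\|\le q^h$,
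$$|Y_{h-1}|\le3q^h,\qquad |\Xi|\le(1+O(\zeta^2))q^h,$$
$$W(h)=\lambda Y_{h-1}g+O(\zeta^2q^h),\qquad \ell(h)=\ell-\Xi+O(\zeta^2q^h).$$

By symmetry assume $\ell\ge0$. Then $Y_{h-1}\ge y\ge0$ and $\ell-\Xi\ge-|\Xi|$. For the upper bound there are three cases.

- If $|z|\le\ell/4$, then $\Xi\ge y+z=\ell/2$, so $\ell-\Xi\le\Xi$.
- If $|z|>\ell/4$ and $h\le2N$, then $\ell-\Xi\le5|z|\le0.2<q^h$.
- If $h>2N$, then $\ell\le4\lambda^{N-h}Y_{h-1}=O(\zeta^2q^h)$, so $\ell-\Xi\le(1+O(\zeta^2))q^h$.

Thus $|\ell(h)|\le(1+\zeta)q^h$, and the history at step $h$, divided by $q^h$, is regular.

If $a\ge Cr/\zeta$, then $\varphi/\delta_{-1}$ is regular whenever $\|\varphi\|\le r$. By induction, all inter-event times are at least $N$. Also $\|x(k)\|\le C\delta_k$. This follows from regularity at steps $h\ge N$, and from Step 2 and $q^N\ge1/2$ at earlier steps. So the design is admissible.

*Step 4: Assumption 2 and global attractivity.* Put $\|W\|_*=\sup_{t\ge0}\theta^{-t}\|\mathcal A^tW\|$ and $V=|\psi|+\nu\|W\|_*$, where $\nu>0$ is a small plant constant.

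For $1\le h\le N/2$, we can write $Y_h-Y_0=\omega\ell$, with $c\lambda^{-N}\le\omega\le C\zeta$ and $|Y_h|\le C\omega|\ell|$. Then (16) gives
$$V(h)\le\big(1-\omega(\alpha-C\nu)\big)|\psi|+(\nu\theta+C\omega)\|W\|_*\le(1-c\lambda^{-N})V .$$
The case $h=1$ proves Assumption 2.

For a hold of length $h>N/2$, (16) and (17) give $V(h)\le|\psi|+C(\bar\delta+\zeta\|W\|)$. Since $\alpha|\psi|\le4|y|+|z|$, they also give $\lambda^{-N}|\psi|\le C(\bar\delta+\zeta\|W\|)$. Hence every hold satisfies
$$V(h)\le(1-c\lambda^{-N})V+C\delta_{k_i},$$
also at intermediate times. A solution with infinitely many events therefore tends to zero.

After a last event, letting $h\to\infty$ in (17) gives $y=0$, so $\ell=0$. Then $EW=\lim e(t)=0$, so $z=0$ and $\psi=0$. The history is $\mathcal A^tW$, which tends to zero. ∎

Let $N^*(b)$ be the largest $N$ for which some $p$ satisfying Assumption 2, and some $a>0$, give an asymptotically stable loop whose small solutions have inter-event times at least $N$. Here $s=0$ and $\delta_k=a(1-b)^k$.

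**Corollary 2.** *Let the plant be as in Theorem 3, and let $\varepsilon>0$. For all sufficiently small $b$,*
$$\lfloor T_{1/2}(1-b)-\varepsilon\rfloor\le N^*(b)\le\lfloor T_{1/2}(1-b)+\varepsilon\rfloor .$$

*Proof.* Write $T=T_{1/2}(1-b)$. At $N=\lfloor T-\varepsilon\rfloor$, the number $(1-b)^N$ exceeds $1/2$ by at least a constant multiple of $\varepsilon/T$. At $N=\lfloor T+\varepsilon\rfloor+1$, it falls short of $1/2$ by such an amount. For large $T$, these margins exceed the exponentially small terms in Theorem 3 and in (7). Theorem 3, Theorem 1 and Remark 2 give the result. ∎

For scalar plants the trade-off can be found exactly. The optimal design is a linear memoryless gain of the kind used in [ZBG].

**Theorem 4.** *Consider $x(k+1)=\lambda x(k)+u(k)$ with $\lambda>1$, and put $\Lambda_t=1+\lambda+\dots+\lambda^{t-1}$. For $N\ge2$, we have $N^*(b)\ge N$ if and only if*
$$(1-b)^N\ge\frac{\Lambda_N-1}{2\Lambda_N-1}.\tag{18}$$
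*If (18) holds, the feedback $p(x)=-(\lambda-1+\mu)x$ with $\mu=1/(2\Lambda_N-1)$ gives global asymptotic stability. Its inter-event times are at least $N$ whenever $|x(0)|\le\lambda a/(1-b)$.*

*Proof.* Put $q=1-b$. During a hold, the displacement after $t$ steps is $\Lambda_t$ times the first increment. We also use the identity $\lambda\Lambda_{t-1}=\Lambda_t-1$.

For necessity, take the solution from Lemma 2. Its error increases strictly during the first hold, so $t^*=\bar k$ and $k_1=\bar k+1$. The first displacement therefore has modulus at least $\lambda\delta_{\bar k}$. A later interval $[k_i,k_{i+1}]$ of length $h\ge N$ moves the state by at most
$$\frac{\Lambda_h}{\Lambda_{h-1}}\,\delta_{k_{i+1}-1}\le\frac{\Lambda_N}{\Lambda_{N-1}}\,\delta_{\bar k}\,q^{iN}.$$
On an infinite interval the state is constant. Since $x(0)=o(\delta_{\bar k})$ and $x(k)\to0$, we obtain
$$\lambda\le\frac{\Lambda_N}{\Lambda_{N-1}}\cdot\frac{q^N}{1-q^N},$$
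which is equivalent to (18).

For sufficiency, the stated feedback gives $x(k_i+t)=(1-\mu\Lambda_t)\hat x_i$ during a hold. Suppose that $|\hat x_i|\le\lambda\delta_{k_i-1}$. For $t<N$, the error is at most
$$\mu\lambda\Lambda_{N-1}\delta_{k_i-1}=\mu(\Lambda_N-1)\delta_{k_i-1}\le q^N\delta_{k_i-1}\le\delta_{k_i+t},$$
so no event occurs.

For $h\ge N$, the choice of $\mu$ gives $|1-\mu\Lambda_h|\le\mu(\Lambda_h-1)=\lambda\mu\Lambda_{h-1}$. If no event occurs before step $h$, then $\mu\Lambda_{h-1}|\hat x_i|\le\delta_{k_i+h-1}$. Thus $|x(k_i+h)|\le\lambda\delta_{k_i+h-1}$. Induction proves the spacing and admissibility.

Finally, every solution satisfies $|x(k+1)|\le(1-\mu)|x(k)|+(\lambda-1+\mu)\delta_k$, which gives global attractivity. ∎

For $N=2$, condition (18) reads $(1-b)^2\ge\lambda/(2\lambda+1)$. So strong nontriviality is achievable for every $\lambda>1$, for instance with $b=1-1/\sqrt2$. By comparison, the hypothesis of Corollary 2 in [ZBG] becomes $1-|\lambda+K|\ge|K|(\lambda-1+|K|)$ for this plant. It can hold only when $\lambda\le4-2\sqrt2\approx1.17$.

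## 5. Examples

**Example 1.** The second example of [ZBG] is
$$x(k+1)=x(k)+A_1\cos(x(k))\sin(x(k-1))+2u(k),\qquad A_1=0.05 .$$
Let $0<A_1\le0.11$. The characteristic roots are $\lambda$ and $1-\lambda$, where $\lambda(\lambda-1)=A_1$ and $1<\lambda\le1.1$. So Assumption 1 holds, and the limits of Section 3 apply to this nonlinear plant.

For its linearization,
$$\psi(\phi)=\frac{\lambda}{2\lambda-1}\big(\phi(0)+(\lambda-1)\phi(-1)\big),\qquad \beta=-(1-1/\lambda)^2 .$$
The vector $g$ is an eigenvector for $1-\lambda$, so $\kappa=\lambda|\beta|$. Hence $\lambda\kappa=(\lambda-1)^2\le1/100$, and (15) holds. Corollary 2 therefore determines the optimal minimum inter-event time of the linearized plant for small $b$, to within one step.

**Example 2.** This example shows that a restriction on $s$ is necessary. Take the plant of Theorem 4 with $\lambda>2$. For $N\ge2$ and any $q$ with $q^N\le1/2$, choose
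$$p(x)=-(\lambda-1+1/\Lambda_N)x,\qquad s=1/(\lambda-1)<1,\qquad \delta_k=aq^k .$$
During a hold, $x(k_i+t)=(1-\Lambda_t/\Lambda_N)\hat x_i$. For $t<N$ we have $\Lambda_t/\Lambda_N<1/\lambda$. So $|e|\le s|x|$, and no event occurs. At $t=N$ the state is zero. If $|\hat x_i|>\delta_{k_i+N}$, an event occurs there and the state stays at zero.

Now suppose that $0<|x(0)|\le\delta_N$. After step $N$, the state grows with $|x|\ge|x(0)|$ and $|e|=|x|+|x(0)|$. Since $s<1$, an event occurs, and the state is at most a fixed multiple of $\delta_k$ up to that time. At the event, $2|x(k_1)|>\delta_{k_1}\ge2\delta_{k_1+N}$. So the state is captured at zero $N$ steps later.

The design is therefore $(N,q)$-admissible for arbitrarily small $q$. The term $Cs$ in Theorem 1 and the condition $s\gamma\le1$ in Corollary 1 cannot be dropped. The same gain with period-$N$ sampling is deadbeat, so the half-life law is a limit of the trigger and not of the held input.

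## 6. Conclusions

For smooth plants with a hyperbolic unstable linearization, and feedbacks satisfying Assumption 2, a time-dependent threshold cannot guarantee an inter-event time longer than the half-life of the guaranteed decay plus a plant constant. For memoryless differentiable feedback, a linear state-dependent term that obeys the small-gain condition does not change this. The bound is attained for a class of linear delay plants with one unstable root, and the scalar trade-off for $\lambda>1$ is exact.

The following questions remain open here:

- the sharp constant when the plant has roots on the unit circle;
- the best attainable constant for plants with several unstable roots, or for delay plants under memoryless feedback;
- the rule of [ZBG] with $\sigma>0$ and nonlinear $\chi$ or $\alpha_1$;
- limits on the average inter-event time, since the results above concern the minimum.

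## References

Borgers, D. P., and Heemels, W. P. M. H. (2014). Event-separation properties of event-triggered control systems. *IEEE Transactions on Automatic Control*, 59(10), 2644–2656.

Eqtami, A., Dimarogonas, D. V., and Kyriakopoulos, K. J. (2010). Event-triggered control for discrete-time systems. *Proceedings of the American Control Conference*, 4719–4724.

Gleizer, G. de A., and Mazo Jr., M. (2022). Chaos and order in event-triggered control. arXiv:2201.04462.

Khojasteh, M. J., Tallapragada, P., Cortés, J., and Franceschetti, M. (2020). The value of timing information in event-triggered control. *IEEE Transactions on Automatic Control*, 65(3), 925–940.

Nozari, E., Tallapragada, P., and Cortés, J. (2020). Event-triggered stabilization of nonlinear systems with time-varying sensing and actuation delay. *Automatica*, 113, 108754.

Seyboth, G. S., Dimarogonas, D. V., and Johansson, K. H. (2013). Event-based broadcasting for multi-agent average consensus. *Automatica*, 49(1), 245–252.

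Tabuada, P. (2007). Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control*, 52(9), 1680–1685.

[ZBG] Zhang, K., Braverman, E., and Gharesifard, B. (2022). Event-triggered control for discrete-time delay systems. arXiv:2209.07560.

Zhang, K., Gharesifard, B., and Braverman, E. (2022). Event-triggered control for nonlinear time-delay systems. *IEEE Transactions on Automatic Control*, 67(2), 1031–1037.

Zhang, K., Gharesifard, B., and Braverman, E. (2024). A note on stability of event-triggered control systems with time delays. *IEEE Transactions on Automatic Control*, 69, 2031–2035.
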